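# The Adaptive Multi-step Levenberg-Marquardt Method under a Hölderian Gradient Error Bound of Any Order: Convergence Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the adaptive multi-step Levenberg-Marquardt (LM) method when the Jacobian is bounded and Lipschitz, $\|J^TF\|$ gives a Hölderian local error bound of order $\gamma\in(0,1]$, and the iterates stay near the reference solution. Zeng and Zhou stated superlinear convergence for every $\gamma$ with the parameter $\mu_k\|J^TF\|^\delta$. We prove it for $\gamma>1/3$, with the exact order $1+\delta t$ for $t$ steps per Jacobian, and show that it fails for $\gamma\le1/3$. In that range we obtain rates for every $\delta\in(0,1]$. With the parameter $\mu_k\|F\|$ and a mild restriction on the update factors, the residual falls below $\epsilon$ within $O(\log(1/\epsilon))$ iterations if $\gamma=1/3$, and within $O(\epsilon^{3-1/\gamma})$ iterations if $\gamma<1/3$. The Zeng-Zhou parameter with $\delta=1$ costs at most one more logarithmic factor. These bounds are independent of the dimension. In sufficiently high dimension, no randomized method improves the order of the first two, even if only Jacobian evaluations are charged. For the residual parameter, and for $\delta\le1/2$, convergence of the iterates to a point is guaranteed exactly when $\gamma>1/4$.**

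***Index Terms*—adaptive multi-step LM method, singular nonlinear equations, Hölderian local error bound, oracle complexity.**

## I. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0\tag{1}$$

has a nonempty solution set $X^*$. We use Euclidean and spectral norms, denote closed balls by $N(x,b)$, and put

$$f(x)=\|F(x)\|,\qquad g(x)=\|J(x)^TF(x)\|,\qquad D(x)=\operatorname{dist}(x,X^*).$$

Our subject is the speed of multi-step LM methods for (1) under the Hölderian gradient error bound

$$\kappa D(x)\le g(x)^\gamma,\qquad x\in N(x^*,b).\tag{2}$$

### A. Related Works

Yamashita and Fukushima [12] proved quadratic convergence of the LM method when $f$ provides a Lipschitz error bound. Behling et al. [3] worked with (2) for $\gamma=1$. Fan, Huang and Pan [7] introduced the adaptive multi-step method, which uses each Jacobian for up to $t$ steps. Zeng and Zhou [15] gave it the parameter $\mu_kg(x_k)^\delta$, $\delta\in(0,1]$. Their Theorem 3.1 states that, under (2) with any $\gamma\in(0,1]$, a group of $s$ steps with one Jacobian has order $s+1$.

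Under Hölderian bounds in terms of $f$, superlinear convergence is known when the order is sufficiently close to one [2], [11], [16]. Under Łojasiewicz inequalities, convergence results are available for a single-step LM method with a small damping exponent [2] and for a modified Gauss-Newton method [9]. Both methods evaluate a Jacobian at every step.

Lower bounds based on chain functions appear in [4] for stationary points and in [14] under the Polyak-Łojasiewicz inequality; see [8] for other exponents. Yudin and Gasnikov [13] bound from below the number of Jacobians used by methods that move in the span of the observed Jacobian rows. Their nonconvex results concern stationarity and Polyak-Łojasiewicz systems.

### B. Motivation

The example motivating [15] is Powell's singular function, for which $\gamma=1/3$. However, the theorem stated there is false at this order, as $F(x)=x^2$ shows (Example 4.1). Its proof applies (2) as though $\gamma$ were $1$. We therefore ask what the same hypotheses do imply, and whether another method could guarantee more.

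Table I gives the answer for a bounded Lipschitz Jacobian and iterates in $N(x^*,b/2)$. The residual parameter requires the factors by which $\mu_k$ is raised and lowered to have product at most one. Theorem 3.1 also covers every $\delta<1$.

TABLE I. Jacobian evaluations needed to reach $f\le\epsilon$

| Order | Parameter $\mu_kg$ | Parameter $\mu_kf$ | Any method, $n$ large |
|---|---|---|---|
| $\gamma>1/3$ | superlinear, order $t+1$ | superlinear, order $t+1$ | |
| $\gamma=1/3$ | $O(\log^2(1/\epsilon))$ | $O(\log(1/\epsilon))$ | $\Omega(\log(1/\epsilon))$ |
| $\gamma<1/3$ | $O(\epsilon^{3-1/\gamma}\log(1/\epsilon))$ | $O(\epsilon^{3-1/\gamma})$ | $\Omega(\epsilon^{3-1/\gamma})$ |

For $\gamma>1/4$, Lemma 3.1 below turns (2) into a Łojasiewicz inequality for $f$, to which the single-step theory of [9] could be applied. The algorithm of [15] needs a different argument. Its damping follows the nonmonotone quantity $g$, and an outdated Jacobian can raise $\mu_k$ when the damping is already too large. We control both effects with a potential function (Lemmas 2.1 and 3.2).

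Section II states the algorithm and proves estimates that need no error bound. Section III derives the rates. Section IV contains the lower bound and the examples, and Section V concludes.

## II. The adaptive multi-step LM algorithm and its global estimates

Write $F_k=F(x_k)$ and $J_k=J(x_k)$. For a trial step $d_k$ computed with the stored Jacobian $G$, let

$$Pred_k=\|F_k\|^2-\|F_k+Gd_k\|^2,\qquad r_k=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{Pred_k}.$$

**Algorithm 1.**

*Step 0.* Choose $x_1$, $m_1>1>m_2>0$, $\mu_1\ge\mu_0>0$, $0<p_0<p_1<p_2<p_3<1$, $\delta\in(0,1]$, an integer $t\ge1$, and one of the rules (G), (R) below. For (R), require $m_1m_2\le1$ and put $\delta=1$. Set $k=1$.

*Step 1.* Set $G=J_k$ and $s=1$. Stop if $g(x_k)=0$. Otherwise set

$$\text{(G)}\quad\lambda=\mu_kg(x_k)^\delta,\qquad\text{or}\qquad\text{(R)}\quad\lambda=\mu_kf(x_k).$$

*Step 2.* Solve $(G^TG+\lambda I)d_k=-G^TF_k$. Set $x_{k+1}=x_k+d_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

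*Step 3.* Set $\mu_{k+1}=m_1\mu_k$ if $r_k<p_1$, $\mu_{k+1}=\max\{m_2\mu_k,\mu_0\}$ if $r_k>p_3$, and $\mu_{k+1}=\mu_k$ otherwise.

*Step 4.* Increase $k$ by one. If $r_{k-1}\ge p_2$, $s<t$ and $G^TF_k\ne0$, increase $s$ by one and go to Step 2. Otherwise go to Step 1.

With rule (G), this is the algorithm of [15] with tolerance zero and with $\lambda$ frozen between Jacobian evaluations, as in its equations (15) and (18). The only difference is that we do not stop on the basis of an outdated Jacobian. Rule (R) is the parameter of [7] with exponent one. The values $m_1=4$, $m_2=1/4$ used in [15] are admissible for both rules. We consider infinite runs, since under (2) a run that stops in $N(x^*,b)$ has found a solution.

Let $k_1<k_2<\cdots$ be the iterations at which Step 1 is executed. *Cycle* $i$ consists of the $s_i=k_{i+1}-k_i\le t$ iterations starting at $k_i$. Denote its value of $\lambda$ by $\ell_i$, and put

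$$y_i=x_{k_i},\quad \nu_i=\mu_{k_i},\quad f_i=f(y_i),\quad g_i=g(y_i),\quad \Delta_i=f_i^2-f_{i+1}^2\ge0.$$

A cycle is *successful* if its first step is accepted. Otherwise $y_{i+1}=y_i$ and $\ell_{i+1}=m_1\ell_i$. Only the last step of a cycle can raise $\mu_k$, so

$$\max\{\mu_0,m_2^t\nu_i\}\le\nu_{i+1}\le m_1\nu_i.\tag{3}$$

The step $d_k$ minimizes $\|F_k+Gd\|^2+\lambda\|d\|^2$. The normal equations and Powell's estimate [10] give

$$Pred_k\ge2\lambda\|d_k\|^2,\qquad Pred_k\ge\|G^TF_k\|\min\Big\{\|d_k\|,\frac{\|G^TF_k\|}{\|G^TG\|}\Big\}.\tag{4}$$

With $e_k=F(x_k+d_k)-F_k-Gd_k$, every accepted step satisfies

$$J_{k+1}^TF_{k+1}=-\lambda d_k+G^Te_k+(J_{k+1}-G)^TF_{k+1}.\tag{5}$$

**Assumption 2.1.** There are $L,B>0$ with $\|J(x)-J(y)\|\le L\|x-y\|$ and $\|J(x)\|\le B$ for all $x,y$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$, $B$, the constants in (2) and the parameters in Step 0 other than $x_1$. In particular, they do not depend on $n$.

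Let $S_\tau(A)=(A^TA+\tau I)^{-1}A^T$. The singular value decomposition shows that $\|S_\tau(A)\|\le1/(2\sqrt\tau)$. It also shows that $\|S_\tau(A)v\|$ is nonincreasing in $\tau$, while $\tau\|S_\tau(A)v\|$ is nondecreasing. With $E=A-\tilde A$, we have

$$S_\tau(A)-S_\tau(\tilde A)=(A^TA+\tau I)^{-1}(\tau E^T-A^TE\tilde A^T)(\tilde A\tilde A^T+\tau I)^{-1},$$

and hence

$$\|S_\tau(A)-S_\tau(\tilde A)\|\le2\|A-\tilde A\|/\tau.\tag{6}$$

For a constant $M$, define the potential

$$\Psi_i=\nu_iH_i,\qquad H_i=Mf_i\,\|S_{Mf_i}(J(y_i))F(y_i)\|.$$

**Lemma 2.1.** Let Assumption 2.1 hold, and let $M$ be sufficiently large in terms of $L$ and the parameters of the algorithm. If $\ell_i\ge Mf_i$, then:

(a) $r_{k_i}>p_3$;

(b) $g_{i+1}\le C(\sqrt{\ell_i\Delta_i}+\Delta_i/\ell_i)$;

(c) if also $\nu_i\ge\mu_0/m_2$, then $\Psi_{i+1}\le\frac{1+m_2}{2}\Psi_i$.

*Proof:* Put $\lambda=\ell_i$, $\Lambda=Mf_i$ and $a=\|d_{k_i}\|$. Each step of the cycle has length at most $f_i/(2\sqrt\Lambda)$, so

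$$\|e_k\|\le L\|d_k\|\sum_{j=k_i}^k\|d_j\|\le\frac{Ltf_i}{2\sqrt\Lambda}\|d_k\|\le\frac{Lt}{4M}f_i.\tag{7}$$

For every $\tau>0$ we have $S_\tau(G)(F_k+Gd_k)=\lambda(G^TG+\lambda I)^{-1}S_\tau(G)F_k$. Whether or not the step is accepted, it follows that

$$\|S_\tau(G)F_{k+1}\|\le\|S_\tau(G)F_k\|+\frac{Lt}{4M}\|d_k\|\qquad(\tau\ge\Lambda).\tag{8}$$

Take $M$ so large that $(1+Lt/(4M))^t\le2$. Then (8) with $\tau=\lambda$ gives $\|d_k\|\le2a$ throughout the cycle. Thus $\|y_{i+1}-y_i\|\le2ta$, and (7) gives $\|e_k\|\le\min\{f_i,2Lta\|d_k\|\}$. By (4),

$$|1-r_k|\le\frac{3f_i\|e_k\|}{2\lambda\|d_k\|^2}\le\frac{3Ltf_ia}{\lambda\|d_k\|}.\tag{9}$$

For $k=k_i$ the right side is at most $3Lt/M$, which proves (a).

Applying (5) to the last accepted step gives $g_{i+1}\le C(\lambda a+a^2)$. Since $\Delta_i\ge2p_0\lambda a^2$, (b) follows.

For (c), monotonicity in $\tau$ gives $\Lambda a\le H_i$, that is, $f_ia\le H_i/M$. Using $f_{i+1}\le f_i$ and (6), we obtain

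$$H_{i+1}\le\Lambda\|S_\Lambda(J(y_{i+1}))F(y_{i+1})\|\le\Lambda\|S_\Lambda(G)F(y_{i+1})\|+4LtH_i/M.\tag{10}$$

In the next two cases, $C'$ is independent of $M$.

*Case 1: every step of the cycle has $r_k\ge p_1$.* By (a), $\nu_{i+1}\le m_2\nu_i$. Inequalities (10) and (8), with $\tau=\Lambda$, give $H_{i+1}\le(1+C'/M)H_i$.

*Case 2: the last step $k$ has $r_k<p_1$.* By (9), $\lambda\|d_k\|\le3Ltf_ia/(1-p_1)$. Monotonicity and (8) give

$$\Lambda\|S_\Lambda(G)F_{k+1}\|\le\lambda\|S_\lambda(G)F_{k+1}\|\le2\lambda\|d_k\|.$$

Hence (10) yields $H_{i+1}\le C'H_i/M$, while $\nu_{i+1}\le m_1\nu_i$.

In both cases (c) holds for large $M$. ∎

## III. Local convergence rate

**Assumption 3.1.** Inequality (2) holds for some $x^*\in X^*$, $\kappa,b>0$ and $\gamma\in(0,1]$.

On $N(x^*,b)$ we have $f\le Bb$ and $g\le Bf$. We use these bounds freely when comparing powers. Define

$$q=\max\Big\{3,\frac1\gamma\Big\},\qquad
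\sigma=\begin{cases}1&\text{for (R)},\\ \min\big\{1,\frac{q\delta}2,\frac{q\delta}{1+2\delta}\big\}&\text{for (G)},\end{cases}\qquad \alpha=q-2-\sigma.\tag{11}$$

Then $\alpha\ge q-3$, with equality for (R) and for (G) with $\delta=1$.

We first bound the decrease in a successful cycle, then count cycles, and finally examine the case $\gamma>1/3$. The first computation below is similar to one in [2, Proposition 2]. Comparing a Gauss-Newton step with a proximal step is an idea from [5], [6].

**Lemma 3.1.** Under Assumptions 2.1 and 3.1,

$$f^2\le C(g^{1+\gamma}+g^{4\gamma})\quad\text{and}\quad g\ge cf^{q/2}\qquad\text{on }N(x^*,b).\tag{12}$$

Moreover, every successful cycle with $y_i\in N(x^*,b/2)$ satisfies

$$\Delta_i\ge\frac{cf_i^q}{\max\{\ell_i,f_i\}}.\tag{13}$$

*Proof:* If $\bar x$ is a solution nearest to $x$, then $\|F(x)-J(x)(x-\bar x)\|\le LD^2/2$. Taking the inner product with $F(x)$ gives $f^2\le gD+LfD^2/2$, and hence $f^2\le2gD+L^2D^4/4$. Now (12) follows from (2) and $\min\{1+\gamma,4\gamma\}\ge4/q$.

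From now on, fix $M\ge\max\{2L,B/b\}$ for which Lemma 2.1 holds. Put $\Lambda=\max\{\ell_i,Mf_i\}$, and let $h$ minimize $f(y_i+h)^2+4\Lambda\|h\|^2$ over $\mathbb R^n$. With $z=y_i+h$ and $E=f_i^2-f(z)^2$, optimality gives

$$E\ge4\Lambda\|h\|^2,\qquad g(z)=4\Lambda\|h\|.$$

In particular $\|h\|^2\le f_i/(4M)\le b^2/4$, so $z\in N(x^*,b)$. Also,

$$\|F(y_i)+J(y_i)h\|^2\le\big(f(z)+\tfrac L2\|h\|^2\big)^2\le f(z)^2+\Lambda\|h\|^2.$$

Comparing $d_{k_i}$ with $h$ in the LM subproblem, we get $Pred_{k_i}\ge E-2\Lambda\|h\|^2\ge E/2$.

If $f(z)\ge f_i/2$, then $E\ge g(z)^2/(4\Lambda)\ge cf_i^q/\Lambda$ by (12). Otherwise $E\ge3f_i^2/4\ge cf_i^q/\Lambda$, because $q\ge3$. Since $\Delta_i\ge p_0Pred_{k_i}$, (13) follows. ∎

**Lemma 3.2.** Let Assumptions 2.1 and 3.1 hold, and let all iterates lie in $N(x^*,b/2)$. For $0<\epsilon\le Bb$, put $\mathcal L=\log(2+1/\epsilon)$. The number of cycles with $\epsilon/2<f_i\le\epsilon$ is at most $C\epsilon^{-\alpha}$ for (R), and at most $C\epsilon^{-\alpha}\mathcal L$ for (G).

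*Proof:* These cycles form a block of consecutive indices, over which $\sum\Delta_i\le\epsilon^2$.

*Rule (R).* If $\nu_i\ge\max\{M,\mu_0/m_2\}$, Lemma 2.1(a) gives $\nu_{i+1}\le m_1m_2\nu_i\le\nu_i$. With (3), this shows that $\mu_0\le\nu_i\le C$. Hence at most $C$ consecutive cycles are unsuccessful. By (13), each successful cycle in the block has $\Delta_i\ge c\epsilon^{q-1}$, and the claim follows.

*Rule (G).* We first show that

$$cf_i^{1+q/2}\le\Psi_i\le Cf_i^{-q/2}\qquad\text{for all }i.\tag{14}$$

We have $Mf_ig_i/(B^2+Mf_i)\le H_i\le g_i$, which gives the lower bound. The upper bound follows by induction. If Lemma 2.1(c) applies to cycle $i$, then $\Psi_{i+1}\le\Psi_i$. Otherwise

$$\nu_i\le\max\{\mu_0/m_2,\ Mf_i/g_i^\delta\}\le Cf_i^{-q/2},$$

so that $\Psi_{i+1}\le m_1\nu_ig_{i+1}\le Cf_{i+1}^{-q/2}$.

Let $K\ge1$ be a constant with $K\epsilon^\sigma\ge M\epsilon$ for all $\epsilon\le Bb$, and put $\tau_i=\ell_i/\epsilon^\sigma$. Call a cycle of the block *slow* if

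$$\tau_i\ge K\qquad\text{and}\qquad\Delta_i<\epsilon^{q-\sigma}.$$

For a slow cycle, Lemma 2.1(b) gives $g_{i+1}\le C(\sqrt{\tau_i}\,\epsilon^{q/2}+\epsilon^{q-2\sigma})$. By (11), both $q\delta/2$ and $(q-2\sigma)\delta$ are at least $\sigma$. Therefore $g_{i+1}^\delta\le C\sqrt{\tau_i}\,\epsilon^\sigma$. In view of (3), the numbers $\zeta_i=\tau_i/\nu_i^2=g_i^\delta/(\nu_i\epsilon^\sigma)$ satisfy

$$\zeta_{i+1}\le C_1\sqrt{\zeta_i}\qquad\text{if cycle }i\text{ is slow},$$

where $C_1$ is independent of $K$. Enlarge $K$ so that $K\ge2C_1^2(\mu_0/m_2)^2$.

Consider a string of consecutive slow cycles. Initially $\zeta_i\le C/\epsilon$. After at most $C\mathcal L$ cycles, we have $\zeta_i\le2C_1^2$ for the rest of the string. From then on $\nu_i^2=\tau_i/\zeta_i\ge(\mu_0/m_2)^2$, so $\Psi_i$ decreases geometrically by Lemma 2.1(c). By (14), the whole string has length at most $C\mathcal L$.

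A cycle of the block that is not slow has $\Delta_i\ge\epsilon^{q-\sigma}$ or $\ell_i<K\epsilon^\sigma$. In the second case, let $j\ge i$ be the first successful cycle. By Lemma 2.1(a) it exists, and

$$y_j=y_i,\qquad \ell_j=m_1^{j-i}\ell_i\le m_1K\epsilon^\sigma.$$

Since $\ell_i\ge\mu_0g_i^\delta\ge c\epsilon^{q/2}$, we have $j-i\le C\mathcal L$. Moreover, (13) gives $\Delta_j\ge c\epsilon^{q-\sigma}$.

Thus any $C\mathcal L$ consecutive cycles of the block include one that reduces $f^2$ by at least $c\epsilon^{q-\sigma}$. There are at most $C\epsilon^{-\alpha}$ such cycles. ∎

The next lemma uses a Lyapunov-Schmidt reduction. For isolated solutions and error bounds in terms of $f$, a related restriction on the order appears in [2, Proposition 1].

**Lemma 3.3.** Let Assumptions 2.1 and 3.1 hold with $\gamma>1/3$, and let $\hat x\in X^*\cap N(x^*,b/2)$. Then $g\ge cD$ near $\hat x$, with $c$ depending on $F$ and $\hat x$.

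*Proof:* Put $\phi=f^2/2$, $A=J(\hat x)$ and $Z=\ker A$. As $x,x'\to\hat x$,

$$\nabla\phi(x)-\nabla\phi(x')=A^TA(x-x')+o(\|x-x'\|).$$

Hence, for small $z\in Z$, the functions $w\mapsto\phi(\hat x+z+w)$ are uniformly strongly convex on a fixed small ball of $Z^\perp$. The minimizer $w(z)$ is continuous and $w(0)=0$, so it is interior for small $z$. By Danskin's theorem, $\Phi(z)=\phi(\hat x+z+w(z))$ is continuously differentiable near $0$, with $\nabla\Phi(z)=\nabla\phi(\hat x+z+w(z))$.

Since $4\gamma>1+\gamma$, (12) gives $\Phi\le C\|\nabla\Phi\|^{1+\gamma}$. Thus $U=\Phi^{\gamma/(1+\gamma)}$ satisfies $\|\nabla U\|\ge c_0>0$ wherever $U>0$. On the other hand, $\Phi(z)\le\phi(\hat x+z)\le L^2\|z\|^4/8$, so $U(z)=o(\|z\|)$.

Choose a small $R$ with $U\le c_0R/4$ on $\|z\|\le R$. Suppose that $U(z_0)>0$ for some $\|z_0\|\le R/2$. The function $U(z)-\frac{c_0}2\|z-z_0\|$ is positive at $z_0$ and nonpositive on $\|z\|=R$. It therefore has an interior maximizer, at which $U>0$ and $\|\nabla U\|\le c_0/2$. This is a contradiction.

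So $\hat x+z+w(z)\in X^*$ for all small $z$. For $x=\hat x+z+w$ near $\hat x$, strong convexity now gives $g(x)\ge c\|w-w(z)\|\ge cD(x)$. ∎

**Theorem 3.1.** Let Assumptions 2.1 and 3.1 hold, let the iterates of Algorithm 1 lie in $N(x^*,b/2)$, and define $\alpha$ by (11).

(i) For $0<\epsilon\le1/2$, the number of iterations with $\|F_k\|>\epsilon$ under rule (R) is at most

$$C\log(1/\epsilon)\quad\text{if }\alpha=0,\qquad C\epsilon^{-\alpha}\quad\text{if }\alpha>0.$$

Under rule (G), these bounds hold with an additional factor $\log(1/\epsilon)$.

(ii) Put $\gamma_0=1/4$ for (R) and $\gamma_0=\max\{1/4,(2+\delta)/10\}$ for (G). If $\gamma>\gamma_0$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\hat x\in X^*$. In this range, the iterates automatically lie in $N(x^*,b/2)$ when $x_1$ is close enough to $x^*$.

(iii) If $\gamma>1/3$, then for all large $i$ we have $s_i=t$ and

$$\|x_{k_{i+1}}-\hat x\|\le C\|x_{k_i}-\hat x\|^{1+\delta t},\qquad\|d_{k_{i+1}}\|\le C\|d_{k_i}\|^{1+\delta t}.$$

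Here $C$ may also depend on $F$ and $\hat x$.

If the iterates lie in $N(x^*,b/2)$ only eventually, the theorem applies from a later cycle onward.

*Proof:* (i) Sum the bounds of Lemma 3.2 over the levels $2^{-j}Bb>\epsilon$, $j\ge0$, and use $s_i\le t$.

(ii) We use the classical Łojasiewicz length argument; see [1]. Put $\theta=1$ for (R) and $\theta=\max\{1,q\delta/2\}$ for (G). By (12), $\ell_i\ge cf_i^\theta$. For a successful cycle, (13) then gives

$$\ell_i\Delta_i\ge cf_i^{2\beta},\qquad\beta=(q+\theta-1)/2.$$

The condition $\gamma>\gamma_0$ ensures $\beta<2$. By (4) and the Cauchy-Schwarz inequality,

$$\sum_{k=k_i}^{k_{i+1}-1}\|x_{k+1}-x_k\|\le\sqrt{\frac{t\Delta_i}{2p_0\ell_i}}\le\frac{C\Delta_i}{f_i^\beta}\le C\big(f_i^{2-\beta}-f_{i+1}^{2-\beta}\big).\tag{15}$$

Unsuccessful cycles do not move the iterate. The total length is therefore at most $Cf_1^{2-\beta}$, and the limit is a solution by (i). Inequality (15) needs only $y_i\in N(x^*,b/2)$. By induction, all iterates stay in this ball if $\|x_1-x^*\|+Cf_1^{2-\beta}\le b/2$.

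(iii) Since $\gamma_0<1/3$, part (ii) applies. By Lemma 3.3, the functions $D$, $g$ and $f$ are comparable near $\hat x$. In particular, $\ell_i\ge cf_i$ for large $i$.

We claim that $\|d_k\|\le2D(x_k)$ throughout cycle $i$ when $i$ is large. If this holds for the earlier steps of the cycle, then $\|x_k-y_i\|\le Cf_i$. Let $x_k+h$ be a solution nearest to $x_k$. Then $\|F_k+Gh\|\le Cf_i\|h\|$, and

$$\|d_k\|^2\le\|F_k+Gh\|^2/\ell_i+\|h\|^2\le(1+Cf_i)D(x_k)^2.$$

This proves the claim. Consequently $\|d_k\|\le C\|F_k\|$ and $\|e_k\|\le Cf_i\|d_k\|$. For $k_i\le k\le k_{i+1}$, we also get $\|J_k-G\|\le Cf_i$, and hence $\|G^TF_k\|\ge c\|F_k\|>0$.

The second inequality in (4) now gives $Pred_k\ge c\|F_k\|\|d_k\|$, so $|1-r_k|\le Cf_i\to0$. Thus eventually $\mu_k=\mu_0$, $s_i=t$ and $\ell_i\le Cf_i^\delta$. By (5),

$$\|F_{k+1}\|\le Cg(x_{k+1})\le Cf_i^\delta\|F_k\|,$$

and therefore $f_{i+1}\le Cf_i^{1+\delta t}$. Finally,

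$$\frac{f_i}B\le\|y_i-\hat x\|\le C\sum_{j\ge i}f_j\le Cf_i,\qquad\frac{g_i}{B^2+\ell_i}\le\|d_{k_i}\|\le Cf_i,$$

so both quantities in (iii) are comparable to $f_i$. ∎

## IV. Lower bounds and examples

### A. A lower bound for all methods

A *method* chooses query points adaptively, possibly at random. At each point it asks either for $F(x)$ or for the pair $(F(x),J(x))$. Its output counts as a query. Chain functions and random rotations are taken from [4], and the use of a single nonnegative equation also appears in [13]. The decreasing link lengths below are chosen to produce (2).

**Theorem 4.1.** Let $\gamma\le1/3$ and $q=1/\gamma$. There are $L,B,\kappa,c>0$, depending only on $\gamma$, with the following property. For every $T$, every sufficiently large $n$ and every method making at most $T$ queries, there is a map $F:\mathbb R^n\to\mathbb R^n$ such that:

(a) $F$ has a unique zero $x^*$, Assumptions 2.1 and 3.1 hold with $b=1/2$, and $\{f\le f(0)\}\subset N(x^*,b/2)$;

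(b) with probability at least $1/2$, for all $k$, each query $x$ preceded by exactly $k-1$ Jacobian evaluations satisfies

$$f(x)\ge c\,4^{-k}\quad\text{if }q=3,\qquad f(x)\ge c\,k^{-1/(q-3)}\quad\text{if }q>3.$$

By (a), Theorem 3.1 applies to these maps with $x_1=0$. Part (b) gives the last column of Table I, with constants independent of $T$.

*Proof:* *Construction.* For a small $c_1>0$, let $a_j=c_12^{-j}$ if $q=3$, and $a_j=c_1j^{-(q-2)/(2q-6)}$ if $q>3$. The tails $R_j=(\sum_{l\ge j}a_l^2)^{1/2}$ satisfy

$$R_1\le Cc_1,\qquad a_j\ge cR_j^{q-2}.\tag{16}$$

Choose a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Choose a smooth compactly supported $\psi\ge0$ with $\psi(s)=1+s$ for $|s|\le1/4$. Let $h(s)=s^2/2$ for $s\le2$ and $h(s)=2s-2$ for $s>2$.

Put $m=2T$. Given orthonormal vectors $v_1,\dots,v_m$, set $z_j=v_j^Tx/a_j$ and $x^*=\sum_{j\le m}a_jv_j$. Define

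$$P(x)=\sum_{j=2}^ma_j^2\chi(z_{j-1})\psi(z_j),\qquad
u(x)=h(\|x\|)+\chi\Big(\frac{\|x\|}4\Big)\Big[\sum_{j=1}^ma_j^2\big(\tfrac12-z_j\big)+P(x)\Big],$$

and let $F=(u,0,\dots,0)^T$.

*Proof of (a).* We have $0\le P\le CR_1^2$ and $|v_j^T\nabla P|\le Ca_j$. In the frame $(v_j)$, the Hessian of $P$ is tridiagonal with uniformly bounded entries, because $(a_j)$ decreases. Hence Assumption 2.1 holds uniformly in $T$, $n$ and the frame.

For small $c_1$, we have $u\ge1/4$ outside the unit ball. Inside it,

$$u=\tfrac12\|x-x^*\|^2+P,\qquad P(x^*)=0.\tag{17}$$

Also $u(0)\le Cc_1^2$. For small $c_1$, this gives uniqueness of the zero and the level set inclusion, and $N(x^*,1/2)$ lies in the open unit ball.

Let $x\in N(x^*,1/2)$ and $D=\|x-x^*\|$. If all $z_j\ge1/2$, then $\|\nabla u\|=D$. Otherwise let $j$ be the first index with $z_j<1/2$. Then $v_l^T\nabla P=0$ for $l<j$, and $v_j^T\nabla P\le0$ because $\chi'\le0\le\psi$. It follows that

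$$\|\nabla u\|\ge\max\{a_j/2,\ D-CR_j\}.$$

Use the second term if $D\ge2CR_j$, and use the first term with (16) otherwise. In all cases $\|\nabla u\|\ge cD^{q-2}$. By (17), $g=u\|\nabla u\|\ge cD^q$, which is (2).

*Proof of (b).* Let *phase* $k$ consist of the queries preceded by exactly $k-1$ Jacobian evaluations. Call such a query *good* if $\|x\|>2$, or if $|z_j|<1/4$ for all $j\ge k$. At a good query, (17) gives

$$u(x)\ge\min\Big\{\frac14,\ \frac9{32}\sum_{j=k}^{2k}a_j^2\Big\},$$

which implies the bound in (b).

Let $u_k$ be obtained from $u$ by replacing $z_j$ with $0$ for all $j>k$. Near a good query of phase $k$ we have $u=u_k$, because $\psi(s)-s$ is constant on $[-1/4,1/4]$. Consider the simulated run in which phase $k$ is answered using $u_k$. If all its queries are good, it coincides with the true run.

Fix the random choices of the method, and draw the frame uniformly. In the simulated run, a query $x$ of phase $k$ depends only on $v_1,\dots,v_k$. For $j>k$, the conditional mean of $(v_j^Tx)^2$ is therefore at most $\|x\|^2/(n-k)$.

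For $j=k$, condition on $v_1,\dots,v_{k-1}$, which determine the earlier phases. Orthonormalize the queries of phase $k$ in order against these vectors, skipping dependent queries, to get $o_1,o_2,\dots$. A Jacobian is returned only at the end of the phase. Hence $o_l$ is determined by the numbers $v_k^To_1,\dots,v_k^To_{l-1}$. Given these numbers, the remaining component of $v_k$ is rotationally invariant in a space of dimension at least $n-2T$. Thus $\mathbb E(v_k^To_l)^2\le1/(n-2T)$. Moreover, $(v_k^Tx)^2\le\|x\|^2\sum_l(v_k^To_l)^2$ for each query $x$ of the phase.

By Markov's inequality, for a given phase, query and $j\ge k$,

$$\Pr\big(\|x\|\le2,\ |z_j|\ge1/4\big)\le\frac{64T}{a_m^2(n-2T)}.$$

There are at most $2T^3$ such events. For large $n$, all queries are good with probability at least $1/2$. Averaging over the random choices of the method yields a fixed frame for which (b) holds. ∎

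### B. Examples in low dimension

In this subsection, constants may depend on the example. Where necessary, $F$ is multiplied by a smooth cutoff far from the region considered, so that Assumption 2.1 holds.

**Example 4.1.** The map $F(x)=x^2$ satisfies (2) for every $\gamma\le1/3$. If $0<x_k\le y_i$, then

$$0<-d_k=\frac{2y_ix_k^2}{4y_i^2+\lambda}\le\frac{x_k}2.$$

So $x_{k+1}\ge x_k/2$ for every choice of $\lambda>0$, and convergence is not superlinear. For $F(x)=x$, we have $r_k=1$ and $x_{k+1}=\lambda x_k/(1+\lambda)$, so the order per cycle is exactly $1+\delta t$. Together with Theorem 3.1(iii), this shows that the order $s_i+1$ stated in [15] is guaranteed exactly when $\gamma>1/3$ and $\delta=1$.

The remaining examples rest on one construction.

**Lemma 4.1.** Let $q\ge3$. Suppose that $u\ge0$ has a locally Lipschitz gradient and that $\|\nabla u\|\ge cu^{q/2-1}$ on each bounded set. Then

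$$F(\xi,\eta)=(u(\xi)-\eta^2,0,\dots,0)^T,\qquad\eta\in\mathbb R,$$

satisfies (2) with $\gamma=1/q$ on each ball. A run started at $\eta=0$ keeps $\eta=0$. The steps of its cycle $i$ are nonnegative multiples of $-\nabla u(y_i)$, each of length at most $g_i/\ell_i$.

*Proof:* Put $v=\max\{|\eta|,\sqrt u\}$. Then $D\le\big||\eta|-\sqrt u\big|\le v$ and $f\ge Dv$. Hence

$$g=f\,(\|\nabla u\|^2+4\eta^2)^{1/2}\ge cDv^{q-1}\ge cD^q.$$

On $\eta=0$ the step is $-u(x_k)\nabla u(y_i)/(\|\nabla u(y_i)\|^2+\ell_i)$, and $u(x_k)\le u(y_i)$. ∎

For $\gamma\le1/3$, Theorem 4.1 shows that the exponent $\alpha$ is sharp when $\sigma=1$. We now show that the other two terms in (11) are also needed.

**Proposition 4.1.** Let $1/4<\gamma\le1/3$, $\alpha>0$ and $\mu_1=\mu_0$. Use rule (R), or rule (G) with $\sigma<1$. There is a map with $n\le3$ satisfying Assumptions 2.1 and 3.1 which has runs, confined to arbitrarily small neighborhoods of $x^*=0$, with $f_i\ge ci^{-1/\alpha}$.

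*Proof:* Take $u(\xi)=|\xi|^{2/(4-q)}$ on $\mathbb R$. This function is convex, and $|u'|$ is a constant multiple of $u^{q/2-1}$. It suffices to find runs in which $u$ decreases by $O(u^{1+\alpha})$ per cycle. For a small initial value, $u^{-\alpha}$ then grows at most linearly.

*Case 1: rule (R), or $\delta\le1/2$.* Use the map of Lemma 4.1 and start at $\eta=0$. Here $g_i=Cf_i^{q/2}$ and $\ell_i\ge cf_i^\sigma$. By convexity, $f_i-f_{i+1}\le|u'(y_i)|\,tg_i/\ell_i\le Cf_i^{1+\alpha}$.

*Case 2: rule (G) with $\delta>1/2$.* Now $\sigma=q\delta/(1+2\delta)<1$. Take

$$F(\xi,\eta,\zeta)=(u(\xi)-\eta^2,\ \zeta-\xi^2,\ 0)^T.$$

The smooth change of variable $e=\zeta-\xi^2$ decouples the two equations, so (2) follows from Lemma 4.1. The plane $\eta=0$ is again invariant.

Consider a cycle that starts in this plane with $\xi=X>0$ and $\mu_k=\mu_0$. Write $u,u'$ for the values at $X$. Put $A=(uu')^{1/(1+2\delta)}$, and write the initial value of $e$ as $-\omega A^2$. Let $\omega_*$ be the positive fixed point of

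$$\Theta(\omega)=(2t-1)\mu_0^{-2}\omega^{-2\delta},$$

and suppose that $\omega\in I=[\omega_*/2,2\omega_*]$. The following estimates hold as $X\to0$, uniformly in $\omega\in I$.

Since $uu'=o(A^2)$, we have $g\sim\omega A^2$. So $\lambda\sim\mu_0\omega^\delta A^{2\delta}$, which is of order $u^\sigma$. As $\sigma<1$, it follows that $u=o(\lambda)$, $(u')^2=o(\lambda)$ and $A=o(u')$. In particular, $A=o(X)$ and $A^2=o(u)$.

A step from $(\xi,0,\zeta)$ satisfies

$$\Big((u')^2+\lambda+\frac{4X^2\lambda}{1+\lambda}\Big)d_\xi=-u'\,u(\xi)+\frac{2X\lambda e}{1+\lambda},\qquad d_\zeta=\frac{2Xd_\xi-e}{1+\lambda},$$

and it changes $e$ into $-\lambda d_\zeta-2(\xi-X)d_\xi-d_\xi^2$. By induction on $j\le t$, the $j$th step has $d_\xi\sim-A\omega^{-\delta}/\mu_0$ and $d_\zeta=o(A)$, its ratio tends to $1$ by (9), and it leaves

$$e\sim-(2j-1)\mu_0^{-2}\omega^{-2\delta}A^2.$$

For small $X$, the cycle therefore has $t$ accepted steps and keeps $\mu_k=\mu_0$. It decreases $X$ by $O(A)$, and it decreases $u$ by $O(u'A)=O(u^{1+\alpha})$. The next pair $(X,\omega)$ depends continuously on the present one, and the next value of $\omega$ is $\Theta(\omega)+o(1)$.

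Because $2\delta>1$, the map $\Theta$ sends the endpoints of $I$ strictly outside $I$, to opposite sides. Fix a small initial $X$. The intermediate value theorem gives nested compact intervals $I=I_1\supset I_2\supset\cdots$ of initial values of $\omega$ such that the value of $\omega$ in cycle $i$ maps $I_i$ onto $I$. A point common to all these intervals gives the required run. ∎

For instance, when $\gamma=1/3$, rule (G) can be polynomially slow for every $\delta<1$. The value $\delta=1/2$ used in the experiments of [15] gives $\alpha=1/4$.

Our last example adapts the classical "Mexican hat" function; see [1].

**Proposition 4.2.** Use rule (R), or rule (G) with $\delta<1$. There is a smooth map on $\mathbb R^3$ satisfying Assumptions 2.1 and 3.1 with $\gamma=1/4$, and a run in $N(x^*,b/2)$ whose accumulation points form a circle.

*Proof:* Use polar coordinates $(R,\vartheta)$ in the plane. Put $u=0$ for $R\le1$. For $R>1$, put

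$$\rho=\frac1{R-1},\qquad\varphi=\vartheta-\rho,\qquad w=\rho+2\sin\varphi,\qquad u=\exp(-w).$$

Then $u$ is smooth, and $\nabla w=(1-2\cos\varphi)\nabla\rho+2\cos\varphi\,\nabla\vartheta$. The two gradients on the right are orthogonal, and their coefficients sum to one. Hence $\|\nabla u\|\ge cu$ on bounded sets. Apply Lemma 4.1 with $q=4$, $x^*=0$ and $b=4$.

Start with $\eta=0$, $\varphi\in[0,\pi]$ and $\rho=\rho_1$ large. Since $w$ cannot decrease along the run, $\rho$ remains at least $\rho_1-4$. By Lemma 4.1, the displacement $h$ of a cycle is a nonnegative multiple of $\nabla w$, and $\|h\|\le tg_i/\ell_i\le C\exp(-c\rho)$. Thus the iterates remain in $1<R<2$. Following the angle continuously, a cycle changes $\varphi$ by

$$\|h\|\Big(\frac{\nabla\varphi^T\nabla w}{\|\nabla w\|}+O(\rho^3\|h\|)\Big),\qquad\nabla\varphi^T\nabla w=\frac{2\cos\varphi}{R^2}+(2\cos\varphi-1)\rho^4.$$

Both $\|\nabla w\|$ and $\|\nabla\varphi\|$ are $O(\rho^2)$. For large $\rho_1$, the change is therefore smaller than $\pi/4$ in absolute value. It is nonnegative when $\varphi\in[0,\pi/4]$ and nonpositive when $\varphi\in[\pi/2,\pi]$. So $\varphi\in[0,\pi]$ at the start of every cycle.

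Theorem 3.1(i) gives $u\to0$, and hence $\rho\to\infty$. Then $\vartheta=\rho+\varphi\to\infty$, with increments tending to zero. The accumulation points are exactly the points with $R=1$ and $\eta=0$. ∎

## V. Conclusions

For bounded Lipschitz Jacobians and runs that stay in $N(x^*,b/2)$, the gradient error bound (2) has two critical orders. Superlinear convergence of Algorithm 1 is guaranteed exactly when $\gamma>1/3$. Convergence to a single point is guaranteed exactly when $\gamma>1/4$, for rule (R) and for rule (G) with $\delta\le1/2$. For every $\gamma\le1/3$, rule (R) attains the optimal dimension-independent Jacobian complexity, and the algorithm of [15] with $\delta=1$ attains it up to one logarithmic factor.

Three questions about rule (G) remain open. We do not know whether that logarithmic factor is necessary, whether $\alpha$ is sharp when $\gamma\le1/4$ and $\sigma<1$, or whether the threshold $(2+\delta)/10$ can be lowered for $\delta>1/2$.
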